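# The Exact Horizon Exponent of Risk-Sensitive Control as Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive control as inference (RCaI) is a family of control problems indexed by $\eta>-1$. It contains maximum entropy (MaxEnt) control at $\eta=0$ and tends to exact Bayesian inference as $\eta\searrow-1$. In that limit the optimal value is a path integral, and the number of trajectories needed to estimate it does not depend on the horizon $T$. This paper determines that number, up to logarithmic factors, for every other $\eta$. Suppose that the total cost lies in $[0,C]$, and let $S$ be the logarithm of Specht's ratio of power means of orders $\eta$ and $-1$. We prove that if the iterates of $S$ satisfy $S^{k+1}(C)<2\varepsilon<S^k(C)$, then estimating the optimal value within $\varepsilon$ on general state and action spaces takes $\widetilde\Theta(T^k)$ trajectories. The exponent is therefore an integer with explicit jump points. The algorithm rests on an exact reduction, in which one round of inference and one additional bit of state shrink the cost range from $A$ to $S(A)$. The matching lower bound holds for all adaptive algorithms. As $C$ grows, the exponent has order $\log C$, $C/\log C$ and $C$ for risk-seeking, risk-neutral and risk-averse control, respectively.

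## 1 Introduction

Control as inference (CaI) aims to solve optimal control problems with the tools of probabilistic inference [2]. It succeeds fully for linearly-solvable and path integral control [3, 4]. There, the exponential of the optimal value is an expectation over uncontrolled trajectories. When the total cost is bounded, plain Monte Carlo estimates it from a number of trajectories that depends on neither the state space nor the horizon.

For general stochastic dynamics, exact inference solves the wrong problem, because the posterior alters the transitions as well as the actions. Variational inference repairs this and leads to MaxEnt control [2]. Ito and Kashima [1] showed that both problems belong to one family. Minimizing the Rényi divergence of order $1+\eta$ gives regularized risk-sensitive control with parameter $\eta$, and exact inference is the limit $\eta\searrow-1$.

For stochastic dynamics and $\eta>-1$, however, the Bellman equation is nonlinear, and its solution consists of $2T$ nested expectations. An equivalence between objectives does not say how to compute it. This leads to the question studied here: how much inference does it take to solve a control problem?

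**Contributions.** We obtain the following results.

1. We give an exact reduction of control to iterated inference (Theorem 2). Each round solves two linear Bellman equations, adds one bit to the state, and replaces the cost range $A$ by $S(A)$. The optimal value becomes a series of negative log-evidences that converges doubly exponentially, uniformly in the horizon. The reduction also yields near-optimal controllers (Corollary 3).
2. We determine the exact exponent of the horizon in the sample complexity of estimating the optimal value (Theorem 4). Each round can be simulated at the price of one factor $\widetilde O(T)$ (Proposition 5), and no algorithm can save any of these factors (Proposition 6). The result covers MaxEnt control and both risk-sensitive problems of [1].
3. We derive the asymptotics of the exponent with sharp constants (Corollary 7). They show a transition at the risk-neutral point $\eta=0$.

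**Related work.** Dvijotham and Todorov [5] extended linear solvability to Rényi control costs and asked how far it extends. Bhole et al. [6] obtain a path integral solution when the regularization weights on policies and transitions agree. We determine the cost of every mismatch between the corresponding exponents.

Sparse sampling [7] plans independently of the state space, at a cost exponential in the horizon. For discounted entropy-regularized problems, [8, 9] give bounds polynomial in $1/\varepsilon$ at a fixed discount factor, and [10] treats nested expectations of fixed depth. These works do not determine the dependence on the horizon.

The closest algorithmic idea is due to Chen and Goldberg [11]. They solve optimal stopping with $T^{O(1/\varepsilon)}$ samples, for fixed $\varepsilon$, by repeatedly subtracting a martingale from the payoff. We also subtract a process in each round. Its construction is a nonlinear, two-state version of placing a martingale between a supermartingale and a submartingale, as in [13]. The rate comes from Specht's inequality [12]. The simulation uses ideas from Bernoulli factories [14] and randomized multilevel estimation [15].

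Our nested hard instances are related to the examples of Hoover and Keisler [16] on iterated conditional expectations. Composing lower bounds through information per query follows Ben-David and Blais [17], and we use the heavy paths of [18]. The main new step in the lower bound is a coupling that is chosen after the algorithm has finished.

**Notation.** Let $\Gamma_\theta(v):=(e^{\theta v}-1)/\theta$ and $\Gamma_0(v):=v$. The certainty equivalent of a bounded variable $Z$ is
$$\mathcal R_\theta[Z]:=\Gamma_\theta^{-1}\big(\mathbb E[\Gamma_\theta(Z)]\big).$$
It equals $\theta^{-1}\log\mathbb E[e^{\theta Z}]$ for $\theta\ne0$. It is nondecreasing in $\theta$, is 1-Lipschitz in the supremum norm, and has the tower property. We write $M_\theta(q,A)$ for $\mathcal R_\theta[Z]$ when $Z=A$ with probability $q$ and $Z=0$ otherwise. The $k$-fold composition of $S$ is $S^k$. The symbols $\widetilde O$, $\widetilde\Theta$ and $\lesssim$ hide polylogarithmic factors in the horizon. A quantity is *negligible* if it decays faster than every power of the horizon. Constants may depend on the risk parameters, $C$ and $\varepsilon$, but not on the horizon or the system.

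## 2 Brief introduction to RCaI and its simulation

Consider a system on standard Borel state and action spaces, with initial state $x_0$, transitions $p(\cdot|x_t,u_t)$ and an action prior $\rho$. Assume that every trajectory $\tau$ has total cost
$$c(\tau):=c_T(x_T)+\sum_{t=0}^{T-1}c_t(x_t,u_t)\in[0,C].$$
We keep $C$ fixed as $T$ grows. This is the situation for terminal costs, and for finer and finer time discretizations of bounded running costs.

The RCaI objective is
$$J(\pi):=\mathcal R_\eta\Big[c(\tau)+\sum_{t=0}^{T-1}\log\frac{{\rm d}\pi_t}{{\rm d}\rho}(u_t)\Big],\qquad\tau\sim p^\pi. \tag{1}$$
Up to a constant, it is the Rényi divergence of order $1+\eta$ from $p^\pi$ to the posterior, which is proportional to $e^{-c}p^\rho$. By [1, Theorems 2 and 3], and [2] for $\eta=0$, its minimum is given by a soft Bellman equation. That equation alternately applies $\mathcal R_{-1}$ over $u_t\sim\rho$ and $\mathcal R_\eta$ over $x_{t+1}$. For Rényi entropy regularization, the two operators are $\mathcal R_{\eta-1}$ and $\mathcal R_\eta$ [1, Theorem 6]. Normalizing the uniform prior of [1] only shifts these values by known constants.

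To treat both problems, fix real numbers $a<b$. A *model of range $A$* consists of a Markov chain $h_0,\dots,h_{2T}$ with a fixed initial state and kernels $P_j$, and a terminal cost $c(h_{2T})\in[0,A]$. Its value $V_0$ is defined by
$$V_{2T}=c,\qquad V_j(h)=\mathcal R_{\theta_j}[V_{j+1}(h_{j+1})\mid h_j=h]. \tag{2}$$
Here $\theta_j=a$ for even $j$ (*action steps*) and $\theta_j=b$ for odd $j$ (*noise steps*). A control problem is the model in which $h_j$ is the history under the prior. RCaI has $(a,b)=(-1,\eta)$.

Using a single exponent in every step gives
$$L_j(h):=\mathcal R_a[c\mid h_j=h],\qquad U_j(h):=\mathcal R_b[c\mid h_j=h].$$
Each is a function of one expectation, and $L_j\le V_j\le U_j$. For RCaI, $L_0$ is the negative log-evidence of exact inference, and $U_0$ is the cost of the prior policy. Their gap is controlled by
$$S(A):=\max_{q\in[0,1]}\{M_b(q,A)-M_a(q,A)\}. \tag{3}$$
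The next lemma is a form of Specht's inequality [12]. Appendix A contains a proof.

**Lemma 1.** If $Z\in[0,A]$, then $0\le\mathcal R_b[Z]-\mathcal R_a[Z]\le S(A)$. The function $S$ is continuous and nondecreasing, and $0<S(A)<A$ for $A>0$. In particular, $S^k(C)$ decreases to zero. $\diamondsuit$

An algorithm may extend any history that it has generated, as often as it likes, by choosing or sampling an action and sampling a transition. A *query* evaluates $c$ on a completed trajectory. Let $N_T(C,\varepsilon)$ be the least $N$ for which some randomized algorithm, using at most $N$ queries, estimates $V_0$ within $\varepsilon$ with probability at least $2/3$ on every control problem of horizon $T$ and range $C$.

## 3 Control as iterated inference

In this section, we turn the two bounds $L$ and $U$ into an equivalent model with a smaller range.

Take a model of range $A$ and a number $A'\ge S(A)$. For $\lambda\in\{0,1\}$, define
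$$y_j^1:=L_j,\qquad y_j^0:=U_j-A',\qquad m_j^\lambda(h):=\mathcal R_{\theta_j}[y_{j+1}^\lambda\mid h_j=h].$$
By Lemma 1, the tower property and $a\le\theta_j\le b$,
$$m_j^0\le y_j^0\le y_j^1\le m_j^1. \tag{4}$$
Fix $(j,h,\lambda)$ and write $\theta=\theta_j$. By (4), there are probabilities $r_0+r_1=1$ such that
$$r_0\Gamma_{-\theta}(m_j^0)+r_1\Gamma_{-\theta}(m_j^1)=\Gamma_{-\theta}(y_j^\lambda). \tag{5}$$
They are unique unless $m_j^0=m_j^1$, in which case we take $r_\lambda=1$.

The *lift* is the model with states $(h,\lambda)$, initial state $(h_0,1)$ and terminal cost $(1-\lambda)A'$. From $(h,\lambda)$, it draws $\lambda'$ with probability $r_{\lambda'}$, and then draws $h'$ from the probability measure
$$\exp\big(\theta\,(y_{j+1}^{\lambda'}(h')-m_j^{\lambda'}(h))\big)\,P_j({\rm d}h'|h). \tag{6}$$

We claim that the value function of the lift is $V_j-y_j^\lambda$. This holds at the final time, where $L=U=c$. For $\theta\neq0$, equations (2), (5) and (6) give, for one step of the lift,
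$$\mathbb E\big[e^{\theta(V_{j+1}-y_{j+1}^{\lambda'})}\big]=\big(r_0e^{-\theta m_j^0}+r_1e^{-\theta m_j^1}\big)e^{\theta V_j}=e^{\theta(V_j-y_j^\lambda)}.$$
For $\theta=0$, the mean of $V_{j+1}-y_{j+1}^{\lambda'}$ is $V_j-r_0m_j^0-r_1m_j^1=V_j-y_j^\lambda$. Backward induction proves the claim. Iterating it and applying Lemma 1 to the last model gives our first result.

**Theorem 2.** The lift has range $A'$ and value $V_0-L_0$. Consequently, let $\mathcal M^{(0)}$ have range $C$, let $\mathcal M^{(i+1)}$ be the lift of $\mathcal M^{(i)}$ with range $S^{i+1}(C)$, and let $L^{(i)},U^{(i)}$ be the two bounds of $\mathcal M^{(i)}$. Then, for every $k\ge0$ and every horizon,
$$0\le V_0-\sum_{i=0}^kL_0^{(i)}\le U_0^{(k)}-L_0^{(k)}\le S^{k+1}(C). \tag{7}$$
$\diamondsuit$

For a Markov control problem, the accumulated cost cancels in (5) and (6). Hence $\mathcal M^{(k)}$ lives on the original state space with $k$ additional bits. Those bits also suffice for control, as shown in Appendix B.

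**Corollary 3.** For RCaI with any $\eta>-1$, the model $\mathcal M^{(k)}$ defines a controller with $k$ bits of memory whose induced history-dependent policy satisfies $J(\pi)\le V_0+S^{k+1}(C)$. $\diamondsuit$

## 4 The exact horizon exponent

Our main result says that the accuracies in (7) are the exact thresholds of Monte Carlo complexity.

**Theorem 4.** Let $a<b$, $C>0$ and $k\ge0$, and suppose that
$$S^{k+1}(C)<2\varepsilon<S^k(C).$$
Then there is a constant $K$ such that, for all sufficiently large $T$,
$$T^k(\log T)^{-K}\le N_T(C,\varepsilon)\le T^k(\log T)^K. \tag{8}$$
For $k=0$, $N_T(C,\varepsilon)$ is bounded. The algorithm samples $\widetilde O(T^{k+1})$ transitions in total. The lower bound holds already for two actions, known dynamics driven by fair coins, and a terminal cost in $\{0,C\}$. $\diamondsuit$

### 4.1 Upper bound: simulating the lift

A *rollout* runs a model from a given state to the end and evaluates its cost. The difficulty in simulating the lift is that the bit switches rarely. Its switching probability can be of order $1/T$ at each step, and estimating such a number accurately is too expensive. We sample the switch without estimating its probability. The proof is in Appendix C.

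**Proposition 5.** Fix $A>0$ and $A'>S(A)$. From any state, one step of the lift can be sampled within total variation distance $O(T^{-2})$, using an expected number $\widetilde O(1)$ of rollouts of the original model. $\diamondsuit$

The sampler uses fresh randomness at each step, so it defines a model of range $A'$ in its own right. On functions with values in $[0,A']$, each of its Bellman operators is within $O(T^{-2})$ of that of the exact lift. These operators are 1-Lipschitz, so the two values differ by $O(1/T)$.

Set $A_0=C$ and $A_{i+1}=S(A_i)+\gamma$, with $\gamma>0$ so small that $S(A_k)<2\varepsilon$. Apply Proposition 5 successively $k$ times, each time to the model defined by the previous sampler. The bounds of these simulated models satisfy
$$\Big|V_0-\sum_{i<k}L_0^{(i)}-\tfrac12\big(L_0^{(k)}+U_0^{(k)}\big)\Big|\le\tfrac12S(A_k)+O(1/T).$$
Each of these $k+2$ bounds can be estimated to any fixed accuracy and confidence from $O(1)$ rollouts of its model. A rollout of the $i$-th model takes $\widetilde O(T^i)$ queries and $\widetilde O(T^{i+1})$ transitions in expectation. Stopping at a large constant multiple of the expected cost proves the upper bound of Theorem 4.

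### 4.2 Lower bound: hiding who moves the state

The value depends on whether the actions or the noise determine the outcome. We hide this distinction in many small increments, and then nest the construction $k$ times. The case $k=0$ is trivial, so let $k\ge1$.

Let $B$ be the smallest power of two with $B\ge n^4$. A *block* is a $B$-ary tree of depth $2n$ whose edges are alternately action edges and noise edges. Children are chosen uniformly under the prior and under the dynamics. We call the leaves of a block its *exits*. Fix trigonometric polynomials $\varphi_1,\dots,\varphi_k$, of arbitrary periods, with values in $(0,1)$.

We define random instances of level $i$ and type $\sigma\in\{0,1\}$. An instance of level 0 is a single leaf with cost $\sigma C$. An instance of level $i\ge1$ is generated as follows.

1. Take a block. Put independent standard Gaussian variables $\xi$ on its action edges if $\sigma=0$, and on its noise edges if $\sigma=1$.
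2. For each exit $\ell$, let $X_\ell$ be $n^{-1/2}$ times the sum of the variables on the path to $\ell$.
3. Given these variables, attach independently to each exit an instance of level $i-1$. Its type is 1 with probability $\varphi_i(X_\ell)$ and 0 otherwise.

The tree and its dynamics are the same for all instances of a given level. The algorithm observes only the leaf costs that it queries.

**Values.** Give each node the *ideal value* obtained from (2) when the $B$ sampled children are replaced by their distribution. Let $v_i(\sigma)$ be the ideal value at the root, and put $D_i:=v_i(1)-v_i(0)$. Then $D_0=C$. With $G$ standard Gaussian, the tower property gives
$$D_i=M_b\big(\mathbb E[\varphi_i(G)],D_{i-1}\big)-\mathcal R_a\big[M_b(\varphi_i(G),D_{i-1})\big], \tag{9}$$
which does not depend on $n$.

By Fejér's theorem, applied with a long period, $\varphi_i(G)$ can approximate in probability an indicator $\mathbf 1\{G>t\}$ with any prescribed mean $q\in(0,1)$. Then (9) approaches $M_b(q,D_{i-1})-M_a(q,D_{i-1})$. By (3) and the continuity of $S$, we can therefore fix the $\varphi_i$ so that $D_k>2\varepsilon$.

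At each node, given the variables on its path, the ideal values of the children are independent and identically distributed in $[0,C]$. By Hoeffding's inequality, their empirical certainty equivalent is within $n^{-5/4}$ of the ideal value of the node, except with probability $e^{-\Omega(n^{3/2})}$. There are only $e^{O(n\log n)}$ nodes. Thus, with probability $1-o(1)$, the true value of a level-$k$ instance is within $2kn^{-1/4}$ of $v_k(\sigma)$.

**Indistinguishability.** Each level divides the information per query by almost $n$. This is proved in Appendix D.

**Proposition 6.** Let $0\le i\le k$. Consider a deterministic adaptive algorithm that makes $Q\le n^k$ queries to an instance of level $i$, where $Q$ may depend on the answers. If $p_\sigma$ is the law of its transcript under type $\sigma$, then
$$\chi(p_0,p_1):=\sum_\zeta\frac{(p_1(\zeta)-p_0(\zeta))^2}{p_1(\zeta)+p_0(\zeta)}\lesssim n^{-i}\,\mathbb E_{p_1}[Q]. \tag{10}$$
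$\diamondsuit$

An algorithm that estimates the value within $\varepsilon$ identifies the type with probability $2/3-o(1)$. For some fixing of its random seed, $p_0$ and $p_1$ are then at total variation distance at least $1/4$. The square of that distance is at most $\chi/2$. Hence (10) forces $n^k/(\log n)^{O(1)}$ queries.

Finally, encode each action edge by $\log_2B$ stages with binary actions and deterministic transitions. Encode each noise edge by $\log_2B$ stages that ignore the action and toss a fair coin. The tower property shows that the value is unchanged. The horizon is $2kn\log_2B$, so after padding with idle stages we may take $n=\Theta(T/\log T)$. This completes the proof of Theorem 4.

### 4.3 Consequences

Let $k(C,\varepsilon):=\min\{k\ge0:S^{k+1}(C)<2\varepsilon\}$, which is the exponent in Theorem 4. Its asymptotics are derived in Appendix A.

**Corollary 7.** For fixed $C$, we have $k(C,\varepsilon)=\log_2\log(1/\varepsilon)+O(1)$ as $\varepsilon\to0$. For RCaI with fixed $\varepsilon$ and $C\to\infty$,
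$$k(C,\varepsilon)=\begin{cases}\dfrac{\log C}{\log(1/(1+\eta))}+O(1),&-1<\eta<0,\\[2mm](1+o(1))\,C/\log C,&\eta=0,\\[1mm](1+o(1))\,C/\kappa_\eta,&\eta>0,\end{cases}$$
where $\kappa_\eta:=\log(1+1/\eta)+\eta^{-1}\log(1+\eta)$. $\diamondsuit$

**RCaI and path integral control.** A number of trajectories independent of the horizon suffices when $2\varepsilon>S(C)$, and does not suffice when $2\varepsilon<S(C)$. Moreover, for any $\eta>-1$ and $C>0$, no algorithm has complexity $f(\varepsilon)T^d$ with a fixed $d$. Exact inference is the only point of the family with a fully polynomial Monte Carlo scheme for general systems.

**RCaI and risk attitude.** The range $C$ is measured in units of the regularization weight. For large $C$, halving that weight adds a bounded amount to the exponent of a risk-seeking problem. It roughly doubles the exponent of a risk-neutral or risk-averse problem.

**MaxEnt control.** For $\eta=0$, the maximum in (3) is
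$$S(A)=\log\frac{e^A-1}{A}+\frac{A}{e^A-1}-1.$$
Starting from $C=5$, its iterates are approximately $2.42$, $0.678$, $0.0571$ and $0.000408$. Thus accuracy $0.1$ takes $\widetilde\Theta(T^2)$ trajectories, and accuracy $0.01$ takes $\widetilde\Theta(T^3)$.

## 5 Conclusions

We reduced regularized risk-sensitive control to a sequence of inference problems and proved that this reduction is optimal for Monte Carlo value estimation. Each round shrinks the cost range from $A$ to $S(A)$, and each costs one factor of the horizon.

The result has several limitations. It is a worst-case statement for fixed $C$ and $\varepsilon$, and the constants and logarithmic factors can be large. At a threshold $2\varepsilon=S^k(C)$ with $k\ge1$, monotonicity only places the exponent between $k-1$ and $k$. The algorithm needs a simulator that can be reset to visited histories. Corollary 3 assumes exact inference, and we have not determined the exact simulation cost of executing a near-optimal policy.

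## References

[1] K. Ito and K. Kashima, "Risk-sensitive control as inference with Rényi divergence," *NeurIPS*, 2024. arXiv:2411.01827.

[2] S. Levine, "Reinforcement learning and control as probabilistic inference: Tutorial and review," arXiv:1805.00909, 2018.

[3] H. J. Kappen, "Path integrals and symmetry breaking for optimal control theory," *J. Stat. Mech.*, P11011, 2005.

[4] E. Todorov, "Linearly-solvable Markov decision problems," *NeurIPS*, 2006.

[5] K. Dvijotham and E. Todorov, "A unifying framework for linearly solvable control," *UAI*, 2011.

[6] A. Bhole, M. Mahmoudi Filabadi, G. Crevecoeur, and T. Lefebvre, "Unifying entropy regularization in optimal control: From and back to classical objectives via iterated soft policies and path integral solutions," arXiv:2512.06109, 2025.

[7] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, vol. 49, 2002.

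[8] J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos, and M. Valko, "Planning in entropy-regularized Markov decision processes and games," *NeurIPS*, 2019.

[9] M. Meunier, C. Reisinger, and Y. Zhang, "Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo," arXiv:2503.21224, 2025.

[10] Y. Syed and G. Wang, "Optimal randomized multilevel Monte Carlo for repeatedly nested expectations," *ICML*, 2023.

[11] Y. Chen and D. A. Goldberg, "Beating the curse of dimensionality in options pricing and optimal stopping," arXiv:1807.02227, 2018.

[12] W. Specht, "Zur Theorie der elementaren Mittel," *Math. Z.*, vol. 74, 1960.

[13] E. Jouini and H. Kallal, "Martingales and arbitrage in securities markets with transaction costs," *J. Econ. Theory*, vol. 66, 1995.

[14] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, vol. 15, 2005.

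[15] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, vol. 63, 2015.

[16] D. N. Hoover and H. J. Keisler, "Adapted probability distributions," *Trans. Amer. Math. Soc.*, vol. 286, 1984.

[17] S. Ben-David and E. Blais, "A tight composition theorem for the randomized query complexity of partial functions," *FOCS*, 2020.

[18] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. Syst. Sci.*, vol. 26, 1983.

[19] T. van Erven and P. Harremoës, "Rényi divergence and Kullback–Leibler divergence," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[20] B. Bercu and A. Touati, "Exponential inequalities for self-normalized martingales with applications," *Ann. Appl. Probab.*, vol. 18, 2008.

[21] R. Price, "A useful theorem for nonlinear devices having Gaussian inputs," *IRE Trans. Inf. Theory*, vol. 4, 1958.

## A Proofs of Lemma 1 and Corollary 7

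Given $Z\in[0,A]$, choose $q$ with $M_a(q,A)=\mathcal R_a[Z]$. The function $\Gamma_b\circ\Gamma_a^{-1}$ is strictly convex, because its derivative at $\Gamma_a(v)$ is $e^{(b-a)v}$. Jensen's inequality and the chord bound give
$$\mathcal R_a[Z]\le\mathcal R_b[Z]\le M_b(q,A).$$
This proves the inequality of Lemma 1, which also implies that $S$ is nondecreasing. The expression in (3) is continuous in $(q,A)$, vanishes for $q\in\{0,1\}$, and lies in $(0,A)$ otherwise. The remaining claims of the lemma follow.

Let $\psi(t):=\log\mathbb E[e^{tZ}]$. Differentiating $\mathcal R_t[Z]=\int_0^1\psi'(rt)\,{\rm d}r$ gives
$$\mathcal R_b[Z]-\mathcal R_a[Z]=\int_a^b\!\!\int_0^1r\,\psi''(rt)\,{\rm d}r\,{\rm d}t. \tag{11}$$
Here $\psi''(t)$ is the variance of $Z$ under the law tilted by $e^{tZ}$. For a two-point variable and small $A$, it equals $A^2(q(1-q)+O(A))$, uniformly in $q$. Therefore $S(A)=(b-a)A^2/8+O(A^3)$ as $A\to0$. It follows that $S^k(C)=\exp(-\Theta(2^k))$ as $k\to\infty$, which proves the first claim of Corollary 7.

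Now let $(a,b)=(-1,\eta)$ and $A\to\infty$. Put $p=1-q$ and $t=\log(1/p)$. Uniformly in $q$, we have $M_{-1}(q,A)=\min\{t,A\}+O(1)$.

- If $\eta<0$, then $M_\eta(q,A)=\min\{t/|\eta|,A\}+O(1)$. Maximizing over $t$ gives $S(A)=(1+\eta)A+O(1)$.
- If $\eta=0$, then $M_0(q,A)=A-pA$. Maximizing over $p$ gives $S(A)=A-\log A+O(1)$.
- If $\eta>0$, then
$$S(A)-A=\max_p\big\{\eta^{-1}\log(1-p+pe^{-\eta A})+\log(p+(1-p)e^{-A})\big\}\to-\kappa_\eta.$$

From any bounded range, $O(1)$ iterations of $S$ reach a value below $2\varepsilon$. Counting the iterations needed to bring $C$ down to a bounded range gives the three formulas. $\square$

## B Proof of Corollary 3

By (5), the numbers $\kappa(\lambda'):=r_{\lambda'}e^{\theta(y_j^\lambda-m_j^{\lambda'})}$ sum to one. The kernel of a lift can thus be written as
$$e^{\theta(y_{j+1}^{\lambda'}(h')-y_j^\lambda(h))}\,P_j({\rm d}h'|h)\,\kappa(\lambda').$$
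Iterating, the kernel of $\mathcal M^{(k)}$ is $e^{\theta_j(Y_{j+1}-Y_j)}P_j\kappa_j$. Here $Y$ is the sum of the $k$ processes $y^\lambda$, and $\kappa_j$ is a law for the $k$ new bits that does not depend on $h'$. Moreover, $Y_0=\sum_{i<k}L_0^{(i)}$, and $c-Y_{2T}$ is the terminal cost of $\mathcal M^{(k)}$.

At action steps, let the controller draw the action and the bits from the kernel of $\mathcal M^{(k)}$. At noise steps, the system makes its transition and the controller draws the bits from $\kappa_j$. Let $\mathbb Q$ be the resulting law of the trajectory and the bits, and let $\mathbb P$ be the law with kernels $P_j\kappa_j$. Then
$$\log\frac{{\rm d}\mathbb Q}{{\rm d}\mathbb P}=-\sum_{j\text{ even}}(Y_{j+1}-Y_j).$$
The law of $\mathcal M^{(k)}$ has density $\exp(\eta\sum_{j\text{ odd}}(Y_{j+1}-Y_j))$ with respect to $\mathbb Q$. Hence, under $\mathbb Q$,
$$\mathcal R_\eta\Big[c+\log\frac{{\rm d}\mathbb Q}{{\rm d}\mathbb P}\Big]=Y_0+U_0^{(k)}\le V_0+S^{k+1}(C).$$
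For $\eta=0$, the equality holds because the odd increments have mean zero by (5).

The left side equals the Rényi divergence of order $1+\eta$ from $\mathbb Q$ to the normalization of $e^{-c}\mathbb P$, minus $\log\mathbb E_{p^\rho}[e^{-c}]$. By data processing [19], forgetting the bits does not increase this divergence. The result is $J(\pi)$, where $\pi_t$ is the conditional law of the action given the state-action history. $\square$

## C Proof of Proposition 5

Call a quantity *estimable* if an expected number $\widetilde O(1)$ of rollouts produces an estimator that is bounded by a constant and has negligible bias. All bounds are uniform in the time and the state.

**Lemma 8.** Let $z$ be an estimable vector of fixed dimension with values in a fixed compact set $\mathcal K$, and let $F$ be real analytic near $\mathcal K$. Then $F(z)$ is estimable. If $F>0$ on $\mathcal K$, the estimator can be taken bounded below by a positive constant. $\diamondsuit$

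*Proof.* After enlarging $\mathcal K$ slightly, we may assume that the samples have mean exactly $z$. Near $\mathcal K$, analyticity gives $\|D^jF\|\le j!K^{j+1}$ for some $K$. Let $d=\lceil\log^2T\rceil$. Form independent averages $z_0,\dots,z_d$ of $\lceil\log^4T\rceil$ samples each, and replace $z_0$ by a nearest point of $\mathcal K$. Put
$$\widehat F:=\sum_{j=0}^d\frac1{j!}D^jF(z_0)[z_1-z_0,\dots,z_j-z_0].$$
Given $z_0$, its mean is the Taylor polynomial of $F$ at $z_0$, evaluated at $z$.

For any small fixed $r>0$, all $z_j$ are within $r$ of $z$ except with probability $e^{-\Omega(\log^4T)}$. In that case the Taylor remainder is negligible and $|\widehat F-F(z)|=O(r)$. Always, $|\widehat F|\le e^{O(\log^2T)}$. Thus, for $r$ small enough, clipping $\widehat F$ to a fixed small neighborhood of $[\min_{\mathcal K}F,\max_{\mathcal K}F]$ leaves a negligible bias. $\square$

**Lemma 9.** If $z$ is estimable, then $z^2$ has a bounded *nonnegative* estimator with bias $O(T^{-2})$ and expected cost $\widetilde O(1)$. $\diamondsuit$

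*Proof.* We may assume that the samples lie in $[-1,1]$ and have mean $z$. An *average of level $i$* uses $4^i\lceil\log^2T\rceil$ fresh samples. It is within $2^{-i}/4$ of $z$ except with negligible probability.

Let $d=\lceil\log_2T\rceil$. Choose $j\in\{0,\dots,d\}$ with probability $4^{-j}/2$, and return zero with the remaining probability. Compute averages $z_0,\dots,z_j$ of levels $0,\dots,j$. If $j$ is the first index $i$ with $|z_i|\ge2^{-i}$, compute two more averages $z',z''$ of level $j$, and return $2\cdot4^jz'z''$ clipped to $[0,16]$. Otherwise return zero. The expected number of samples is $O(\log^3T)$.

If all averages are accurate and $j$ is that first index, then $\frac34\,2^{-j}\le|z|\le\frac52\,2^{-j}$, and no clipping occurs. The unclipped output is always $O(T^2)$, so clipping changes the mean negligibly. The unclipped mean is $z^2$ times the probability that $|z_i|\ge2^{-i}$ for some $i\le d$. This probability is negligibly far from one unless $|z|\le2/T$. $\square$

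We now construct the sampler.

**Tilted transitions.** The quantities $\Gamma_a(L_j)$ and $\Gamma_b(U_j)$ are means of bounded functions of one rollout. By Lemma 8, $y_j^\lambda$ and $\Gamma_\theta(y_j^\lambda)$ are estimable. Drawing $h'\sim P_j$ first, we see that $\Gamma_\theta(m_j^\lambda)$ is estimable, and hence so is $m_j^\lambda$.

For $t$ in a fixed bounded interval, Lemma 8 also gives an estimator of $\exp(ty_{j+1}^\lambda(h'))$ that lies between two positive constants. Draw $h'\sim P_j$ and accept it with probability proportional to this estimator. After $O(1)$ expected trials, we obtain a sample from $P_j$ tilted by $\exp(ty_{j+1}^\lambda)$, up to negligible total variation error. In particular, we can sample (6).

**The switching bit.** Put $g:=|m_j^\lambda-y_j^\lambda|$ and $D:=m_j^1-m_j^0$. Solving (5), the probability that $\lambda'\ne\lambda$ is
$$s=\frac{\Gamma_{\pm\theta}(g)}{\Gamma_{\pm\theta}(D)}=g\,F(g,D),$$
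with the plus sign for $\lambda=1$. By (4) and Lemma 1, $D\ge g+A'-S(A)$. Thus $s$ is bounded away from one, and $F$ is positive and analytic near the compact range of $(g,D)$. Lemma 8 gives a positive estimator of $F(g,D)$.

By the tower property, $g$ is either zero or $\mathcal R_b[f]-\mathcal R_a[f]$, where $f=y_{j+1}^\lambda(h')$ and $h'\sim P_j$. Which case occurs is determined by $\lambda$ and $\theta_j$. In the second case, draw $(t,r)$ uniformly from $[a,b]\times[0,1]$, and draw $h',h''$ independently from $P_j$ tilted by $e^{rtf}$. By (11),
$$g=\mathbb E\Big[\frac{(b-a)r}2\big(f(h')-f(h'')\big)^2\Big].$$
Lemma 9 therefore gives a bounded nonnegative estimator of $g$ with bias $O(T^{-2})$.

Multiply independent estimators of $g$ and $F(g,D)$, average $\lceil\log^2T\rceil$ independent products, and truncate at one. Since $s$ is bounded away from one, the truncation adds negligible bias. The result lies in $[0,1]$ and has mean $s+O(T^{-2})$. Switch the bit with this probability, and then sample (6) with fresh randomness. $\square$

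## D Proof of Proposition 6

We use induction on $i$. An algorithm that makes no query has $\chi=0$, so assume $Q\ge1$. Negligible additive terms can then be absorbed in (10). For $i=0$, the claim follows from $\chi\le2$.

Let $i\ge1$, $\delta:=n^{-1/2}$ and $\varphi:=\varphi_i$. Choose $\gamma>0$ with $\gamma\le\varphi\le1-\gamma$. Expectations are taken under type 1, except that $\mathbb E_\xi$ integrates only the Gaussian variables, under their prior law and with the transcript fixed.

All nodes below belong to the top block. We identify a node with the set of exits below it, and call it *touched* if some query passes through it. We use $v$ for nodes reached by an action edge and $w$ for their children. The variable on the noise edge into $w$ is $\xi_w$.

**Step 1: information about the exits.** For a transcript $\zeta$, let $\Lambda_\ell^\sigma$ be the probability that a level-$(i-1)$ instance of type $\sigma$ agrees with the answers recorded below $\ell$. Given $\xi$, the probability of $\zeta$ is
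$$\Lambda(X)=\prod_\ell\Lambda_\ell(X_\ell),\qquad\Lambda_\ell(x):=\varphi(x)\Lambda_\ell^1+(1-\varphi(x))\Lambda_\ell^0.$$
Define
$$W_\ell:=\frac{\Lambda_\ell^1-\Lambda_\ell^0}{\Lambda_\ell(X_\ell)}.$$
Then $|W_\ell|\le1/\gamma$, and $W_\ell=0$ for untouched exits.

Given $\xi$, each $W_\ell$ is a martingale as the transcript grows. Indeed, an answer below $\ell$ has conditional probability equal to the new value of $\Lambda_\ell(X_\ell)$ divided by the old one, and the new values of $\Lambda_\ell^\sigma$ sum to the old one. A query moves only one of these martingales, so
$$\mathbb E[W_\ell W_{\ell'}\mid\xi]=0\qquad(\ell\ne\ell'). \tag{12}$$

Let $Q_\ell$ count the queries below $\ell$. Condition on $\xi$ and on the instances at all other exits. The algorithm becomes a deterministic algorithm for the instance at $\ell$, which has type 1 with probability at least $\gamma$. The conditional mean of $W_\ell^2$ is at most $1/\gamma$ times the $\chi$-distance of this algorithm. The induction hypothesis therefore gives $\mathbb E[W_\ell^2]\lesssim n^{-(i-1)}\mathbb E[Q_\ell]$.

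Using the realized and predictable quadratic variations, define the *mass*
$$\mu_\ell:=[W_\ell]+\langle W_\ell\rangle+n^{-k}Q_\ell.$$
Write $\mu(F):=\sum_{\ell\in F}\mu_\ell$, and let $\mu$ be the total mass. Both quadratic variations have mean $\mathbb E[W_\ell^2]$, so
$$\sum_\ell\mathbb E[W_\ell^2]\le\mathbb E[\mu]\lesssim n^{-(i-1)}\mathbb E[Q]. \tag{13}$$
Since $\chi\le2\sum_\zeta(\sqrt{p_1}-\sqrt{p_0})^2\le2\,{\rm KL}(p_1\|p_0)$, it remains to prove, up to a negligible term, that
$${\rm KL}(p_1\|p_0)\lesssim\delta^2\,\mathbb E[\mu]. \tag{14}$$

**Step 2: a coupling chosen from the final transcript.** For each touched $v$, let $v^*$ be a child with the most queries, with ties broken by a fixed rule. Call the other children *light*. Entering a light child at least halves the number of queries. Hence the path to a touched exit contains $O(\log n)$ light nodes, and
$$\sum_v\mu(v\setminus v^*)\lesssim\mu,\qquad\sum_v\mu(v^*)\le n\mu. \tag{15}$$

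For touched exits, put $X_\ell':=\delta\sum_{v\ni\ell}\xi_{v^*}$. For fixed $\zeta$, this field has the type-0 law under $\mathbb E_\xi$. Thus $p_1(\zeta)=\mathbb E_\xi[\Lambda(X)]$ and $p_0(\zeta)=\mathbb E_\xi[\Lambda(X')]$. Put $d_\ell:=\varphi(X_\ell')-\varphi(X_\ell)$. Jensen's inequality for the conditional law of $\xi$ given $\zeta$ yields
$${\rm KL}(p_1\|p_0)\le\mathbb E\log\frac{\Lambda(X)}{\Lambda(X')}=-\mathbb E\sum_\ell\log(1+W_\ell d_\ell).$$
Each factor $1+W_\ell d_\ell$ is at least $\gamma$. Therefore
$${\rm KL}(p_1\|p_0)\le-\mathbb E\sum_\ell W_\ell d_\ell+O(1)\,\mathbb E\sum_\ell W_\ell^2d_\ell^2. \tag{16}$$

Every sum of this kind below is bounded by a polynomial in $n$, because at most $n^k$ exits are touched. Events of negligible probability may thus be ignored when we bound its expectation.

When a node $w$ is first touched, $\xi_w$ is independent of the preceding transcript. Hence $|\xi_w|\le\log n$ for all touched $w$, except with negligible probability. Only light nodes contribute to $X_\ell'-X_\ell$, so $|d_\ell|\lesssim\delta$. By (13), the second term of (16) satisfies the bound in (14).

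**Step 3: an identity for the linear term.** The sum $\sum_\ell W_\ell d_\ell$ need not have mean zero, since $d_\ell$ depends on the final transcript. We compute its mean by changing one increment at a time, starting from the root.

Let $\ell$ lie below a light child $w$ of $v$. Form $X_\ell^{v,\beta}$ from $X_\ell$ by two replacements:

- at each stage above $v$, use the increment of $X_\ell'$;
- replace $\xi_w$ by $\xi_w\cos\beta+\xi_{v^*}\sin\beta$.

Then $d_\ell$ is the sum of $\varphi(X_\ell^{v,\pi/2})-\varphi(X_\ell^{v,0})$ over those $v$ for which $\ell\in v\setminus v^*$.

For fixed $\zeta$, the variable $X_\ell^{v,\beta}$ has variance one for every $\beta$, and
$$\frac{\rm d}{{\rm d}\beta}{\rm Cov}(X_\ell^{v,\beta},X_{\ell'})=\delta^2\big(\mathbf 1\{\ell'\in v^*\}\cos\beta-\mathbf 1\{\ell'\in w\}\sin\beta\big).$$
Recall the Gaussian interpolation formula [21]. For a centered Gaussian vector with differentiable covariance $\Sigma(\beta)$, and a smooth $f$ with bounded derivatives,
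$$\frac{\rm d}{{\rm d}\beta}\mathbb E[f]=\frac12\sum_{r,s}\Sigma_{rs}'(\beta)\,\mathbb E[\partial_r\partial_sf].$$
Apply it under $\mathbb E_\xi$ to
$$\varphi(X_\ell^{v,\beta})\,W_\ell\,\Lambda(X)=\varphi(X_\ell^{v,\beta})\,(\Lambda_\ell^1-\Lambda_\ell^0)\prod_{\ell'\ne\ell}\Lambda_{\ell'}(X_{\ell'}).$$

Define $Z_\ell:=W_\ell\varphi'(X_\ell)$ and $\widetilde Z_\ell:=W_\ell\varphi'(X_\ell^{v,\beta})$, suppressing $v$ and $\beta$ in the latter. Write $Z(F)$ and $\widetilde Z(F)$ for sums over $F$. Summing over $\ell$, $v$ and $\zeta$ gives
$$\mathbb E\sum_\ell W_\ell d_\ell=\delta^2\int_0^{\pi/2}\big(\mathbb E[I_\beta]\cos\beta-\mathbb E[H_\beta]\sin\beta\big)\,{\rm d}\beta, \tag{17}$$
where
$$I_\beta:=\sum_v\widetilde Z(v\setminus v^*)Z(v^*),\qquad H_\beta:=\sum_v\sum_{w\ne v^*}\Big(\widetilde Z(w)Z(w)-\sum_{\ell\in w}\widetilde Z_\ell Z_\ell\Big),$$
and $w$ ranges over the children of $v$.

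**Step 4: bounds that survive adaptive selection.** Fix $\beta$. We claim that, except with negligible probability uniformly in $\beta$,
$$|Z(F)|\lesssim\sqrt{\mu(F)},\qquad|\widetilde Z(F)-Z(F)|\lesssim\delta\sqrt{\mu(F)} \tag{18}$$
hold simultaneously for all touched $v$. Here $F$ is $v\setminus v^*$ or a light child of $v$, and the first bound also covers $F=v^*$.

Condition on $\xi$, and take coefficients $\alpha_\ell\in[-1,1]$ that depend only on $\xi$. Number the nodes at each depth in the order in which they are first touched, and do the same for the children of each node. Every set $F$ above is then a numbered node, or a numbered node with a numbered child removed. There are polynomially many such descriptions. For each one, whether the next query lies in $F$ is known before its answer.

It follows that $Y:=\sum_{\ell\in F}\alpha_\ell W_\ell$ is the final value of a martingale whose two quadratic variations sum to at most $\mu(F)$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ implies, as in [20], that
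$$\mathbb E\exp\big(tY-t^2\mu(F)/2\big)\le1\qquad(t\in\mathbb R).$$
If $F$ contains a touched exit, then $n^{-k}\le\mu(F)\le O(n^k)$. Otherwise $Y=0$. Take a union bound over all descriptions and over $t=\pm2^r$ with integer $|r|=O(\log n)$. Except with negligible probability, all these exponents are at most $\log^2n$. Choosing $|t|\sqrt{\mu(F)}\in[1,2)$ gives
$$|Y|\le(2+\log^2n)\sqrt{\mu(F)}. \tag{19}$$
This proves the first bound in (18).

For the second, write
$$X_\ell^{v,\beta}=X_\ell+\delta(\cos\beta-1)\xi_w+\Delta.$$
The shift $\Delta$ depends on the transcript, but it is the same for all $\ell\in v\setminus v^*$, and $|\Delta|\lesssim\delta$. For each of the finitely many frequencies $\nu$ of $\varphi'$,
$$e^{{\rm i}\nu X_\ell^{v,\beta}}-e^{{\rm i}\nu X_\ell}=e^{{\rm i}\nu\Delta}\Big[e^{{\rm i}\nu X_\ell}\big(e^{{\rm i}\nu\delta(\cos\beta-1)\xi_w}-1\big)\Big]+(e^{{\rm i}\nu\Delta}-1)\Big[e^{{\rm i}\nu X_\ell}\Big].$$
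Once the depth of $v$ is fixed, both square brackets depend only on $\ell$ and $\xi$. The first is $O(\delta\log n)$ after we set it to zero whenever $|\xi_w|>\log n$, which by Step 2 affects no touched exit. Apply (19) to their normalized real and imaginary parts, at each of the $n$ depths. The factors involving $\Delta$ come out of the sum over $F$. This proves (18).

**Step 5: conclusion.** By (18), (15) and (13), $\mathbb E|H_\beta|\lesssim\mathbb E[\mu]$, up to a negligible term.

By (18), the Cauchy–Schwarz inequality and (15), replacing $\widetilde Z$ with $Z$ in $I_\beta$ changes it by at most a polylogarithmic multiple of
$$\delta\sum_v\sqrt{\mu(v\setminus v^*)\,\mu(v^*)}\lesssim\delta\sqrt n\,\mu=\mu.$$
For what remains, sum over unordered pairs of distinct children of $v$. Expanding the square shows that
$$Z(v\setminus v^*)Z(v^*)\ge\sum_{\{w,w'\}}Z(w)Z(w')-\tfrac12Z(v\setminus v^*)^2.$$
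The first sum does not depend on the choice of $v^*$, and it vanishes for untouched $v$. Its total over all $v$ is a fixed sum of products $Z_\ell Z_{\ell'}$ with $\ell\ne\ell'$, which has mean zero by (12). The total of the squares is $\lesssim\mu$ by (18) and (15). Thus $-\mathbb E[I_\beta]\lesssim\mathbb E[\mu]$, up to a negligible term.

Substituting these bounds into (17), and then into (16), proves (14). Together with (13) and $\delta^2=1/n$, this gives (10) at level $i$ and completes the induction. $\square$
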